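\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,geometry,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Var}{Var}

\title{Slater Points from Projections:\\ Inner Perturbations and Near-Optimal Round Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finitely convergent projection methods often replace each constraint set by a slightly smaller one. However, when a set is known only through its projection operator, building such an inner perturbation amounts to finding an interior point. We determine how many rounds of parallel projections this requires. Let $C$ be a closed convex subset of the unit ball of $\R^n$ that contains a ball of known radius $1/\kappa$. For randomized methods allowed between $n^{2/3}$ and polynomially many exact projections per round, the optimal number of rounds is
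$\min\{\kappa,(n\log^2\kappa)^{1/3},n\}$, up to a factor $O(\log n)$.
We first analyze a parallel method, one version of which also approximates $C$ by an inscribed ellipsoid, within a factor $O(n^2\log^{3/2}(n\kappa))$, in $O(n^{1/3}\log(n\kappa))$ rounds. We then analyze a sequential perturbed relaxed method. Finally, we prove a lower bound for all randomized methods. It also shows that, for $\kappa\le(n/\log n)^{1/3}$, the sequential method uses the optimal number of projections up to a factor $O(\sqrt{\log n})$.
\end{abstract}

\section{Introduction}

Projection methods look for a common point of closed convex sets $C_1,\ldots,C_m\subseteq\R^n$ by working with the sets separately. Their iterates usually become feasible only in the limit. A well-established remedy is to aim at sets lying strictly inside the original ones. If $C_i=\{x:f_i(x)\le0\}$ and Slater's condition holds, one can take $\{x:f_i(x)+\eta\le0\}$ for a small $\eta>0$. This device underlies the perturbed approximate circumcenter algorithm (PACA) \cite{PACA} and the perturbed relaxed method of Guigues, Behling, and Henarejos \cite{GBH}.

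The unperturbed circumcenter methods in \cite{cCRM,GBH} can be run with the projections alone. These do not supply a suitable $f_i$: as noted in \cite{PACA}, the choice $f_i=\dist(\cdot,C_i)$ never satisfies Slater's condition. The missing information is an interior point of $C_i$, which we call a Slater point. One such point yields inner perturbations with explicit projections. Conversely, one projection onto an inner perturbation yields such a point.

This paper studies the cost of finding it. Let $C$ lie in the unit ball and contain a ball of radius $1/\kappa$, where $\kappa$ is known. A method works in rounds, computing up to $M$ exact projections onto $C$ in each, and must return an interior point with probability at least $2/3$. For $M$ between $n^{2/3}$ and any fixed power of $n$, we prove that the optimal number of rounds is
\begin{equation}\label{eq:F}
F(n,\kappa):=\min\bigl\{\kappa,\ (n\log^2\kappa)^{1/3},\ n\bigr\},
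\end{equation}
up to a factor $O(\log n)$ in either direction (Theorem~\ref{thm:main}). In particular, if $\kappa$ is polynomial in $n$ and at least $n^{1/3}$, the answer is $n^{1/3}$ up to logarithms, whereas the classical construction takes $n+1$ rounds.

The exponent $1/3$ is attained by projecting batches of Gaussian points and shrinking their covariance along the projections found. A batch of size $M$ either uncovers a number of new directions proportional to $M$, on average, or reduces a Gaussian mean width by a fraction of order $1/\sqrt M$. The two effects balance at $M\approx n^{2/3}$. For the lower bound, we construct a cone that reveals only one of its blocks per round, wherever the queries are placed. When $\kappa\le(n/\log n)^{1/3}$, this bound is matched up to a factor $O(\sqrt{\log n})$ by a sequential method. For large $\kappa$, our bounds for the sequential case $M=1$ do not match.

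Section~\ref{sec:prelim} fixes the model and reviews earlier work. Section~\ref{sec:par} analyzes the parallel method, and Section~\ref{sec:seq} the sequential one. Section~\ref{sec:low} proves the lower bounds and assembles the main theorem. Section~\ref{sec:concl} discusses the scope of the results and the remaining questions.

\section{Preliminaries}\label{sec:prelim}

We write $P_K$ for the Euclidean projection onto a nonempty closed convex set $K$, $B(x,r)$ for a closed ball, and $B:=B(0,1)$. The polar of a cone $K$ is $K^\circ$, the semidefinite order is $\preceq$, and $t_+:=\max\{t,0\}$. Throughout, $n\ge2$ and $\kappa\ge2$, logarithms are natural, and the constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. The first two lemmas collect standard facts; see \cite{BC,BBW} and \cite{BLM,Wainwright}, respectively.

\begin{lemma}[Properties of projections]\label{lem:proj}
Let $P=P_K$, let $x,y\in\R^n$, and let $z\in K$.
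\begin{enumerate}
\item $\ip{y-Py}{z-Py}\le0$ and $\|Px-Py\|^2\le\ip{Px-Py}{x-y}$.
\item The point $Py$ maximizes $\ip{y}{\cdot}-\frac12\|\cdot\|^2$ over $K$. The Jacobian $P'$ exists almost everywhere, is symmetric, and satisfies $0\preceq P'\preceq I$.
\item If $K$ is a cone, then $v=Py$ if and only if $v\in K$, $y-v\in K^\circ$, and $\ip{v}{y-v}=0$. In this case, $P_{K\cap B}=P_B\circ P_K$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Properties of Gaussian vectors]\label{lem:gauss}
Let $\xi$ be a standard Gaussian vector in $\R^d$, and let $f:\R^d\to\R$ be Lipschitz.
\begin{enumerate}
\item $\E[f(\xi)\xi]=\E\nabla f(\xi)$ (Stein's identity).
\item $\Var f(\xi)\le\E\|\nabla f(\xi)\|^2$ (Poincar\'e's inequality).
\item If $f$ is convex, its expectation under $N(0,\Gamma)$ is nondecreasing in $\Gamma$.
\item For $0<\eta<1$, each of the events $\bigl|\|\xi\|/\sqrt d-1\bigr|>\eta$ and $|\xi_1|/\sqrt d>\eta$ has probability at most $2e^{-d\eta^2/8}$.
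\end{enumerate}
\end{lemma}

\begin{definition}[Round complexity]
Let $\mathcal C(n,\kappa)$ be the family of closed convex sets $C\subseteq B$ containing some ball of radius $1/\kappa$. A method of width $M$ knows $n$ and $\kappa$. In each round, it chooses at most $M$ points and receives their projections onto $C$. Its queries and its output are arbitrary measurable functions of a random seed and of the answers from earlier rounds.

We denote by $T(n,\kappa,M)$ the least number of rounds in which some method of width $M$ returns a point of $\inter C$ with probability at least $2/3$, for every $C\in\mathcal C(n,\kappa)$.
\end{definition}

Since the family contains two balls with disjoint interiors, $T(n,\kappa,M)\ge1$.

\subsection{Inner Perturbations and Interior Points}

Perturbed inequalities were used for finite convergence by Fukushima \cite{Fukushima} and by De Pierro and Iusem \cite{DPI}, and were later combined with circumcenters \cite{PACA,GBH}. Overrelaxation and perceptron-type steps give other routes to finite convergence, which need no known interior point \cite{KRZ,BT}. Such a point is, however, part of the input in optimization with a membership oracle \cite{GLS,LSV}. It is also required by gauge-based methods, for which Liu and Grimmer \cite{LG} identify its computation as a limitation.

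An interior point can be found by enlarging an affine hull one dimension at a time, as in \cite{ELP}. Ellipsoidal approximations are obtained by related sequential procedures that increase a determinant \cite{GLS,Khachiyan,AK}. The selection rule in Section~\ref{sec:par} is of this kind, and appears in streaming form in \cite{WY}. Our contribution there is the analysis of whole batches. One of the potentials in Section~\ref{sec:seq} is an expected divergence, known from work on degrees of freedom and statistical dimension \cite{MW,ALMT}.

Lower bounds of order $n^{1/3}$, up to logarithms, were proved by Karp, Upfal, and Wigderson for parallel matroid algorithms \cite{KUW} and by Nemirovski for parallel nonsmooth minimization \cite{Nemirovski}; see also \cite{BJLLS}. We borrow their strategy of revealing a random instance one piece per round. A different instance is needed here, because a single projection already solves an optimization problem over all of $C$.

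The following elementary lemma connects interior points with finite termination.

\begin{lemma}[Inner perturbations]\label{lem:inner}
Let $C_1,\ldots,C_m\subseteq B$ be closed convex sets containing $B(s,1/\kappa)$, and suppose that $B(c_i,\delta)\subseteq C_i$ with $\delta>0$. For $0<\eta\le1/(6\kappa)$, put $C_i^\eta:=(1-\eta)C_i+\eta c_i$. Then
\[
P_{C_i^\eta}(x)=\eta c_i+(1-\eta)P_{C_i}\Bigl(\frac{x-\eta c_i}{1-\eta}\Bigr),
\qquad B\Bigl(s,\frac1{2\kappa}\Bigr)\subseteq C_i^\eta,
\]
and every $x$ with $\max_i\dist(x,C_i^\eta)\le\eta\delta$ belongs to $\bigcap_iC_i$.
\end{lemma}

\begin{proof}
The formula is a change of variables. The set $C_i^\eta$ contains the ball centered at $s$ with radius $(1-\eta)/\kappa-2\eta\ge1/(2\kappa)$. Finally, $C_i^\eta+\eta\delta B=(1-\eta)C_i+\eta B(c_i,\delta)\subseteq C_i$.
\end{proof}

Thus any convergent feasibility method, applied to the sets $C_i^\eta$, reaches $\bigcap_iC_i$ in finitely many steps. For comparison with what follows, we record the deterministic cost of an interior point.

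\begin{lemma}[Deterministic methods]\label{lem:det}
An interior point of $C\in\mathcal C(n,\kappa)$ can be found with $2n+1$ projections, in $n+1$ rounds of width $2$. Every deterministic method needs at least $n-1$ projections in the worst case.
\end{lemma}

\begin{proof}
Start with $x^0=P_C(0)$. While the points found do not affinely span $\R^n$, choose a unit vector $e$ orthogonal to their affine hull and project $x^0\pm e$. If both projections lay in that hull, both would equal $x^0$ by Lemma~\ref{lem:proj}(1). Then $C\subseteq x^0+e^\perp$, which is impossible. After $n$ such steps we have a simplex, and we return its barycenter.

Conversely, suppose that a deterministic method makes at most $n-2$ queries when $C=B$. Choose $e\ne0$ orthogonal to these queries and to the output. The half-ball $B\cap\{x:\ip{e}{x}\le0\}$ produces the same answers, and the output is not in its interior.
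\end{proof}

\section{Convergence Analysis of the Parallel Gaussian Projection Method}\label{sec:par}

We begin with the method responsible for the middle term in \eqref{eq:F}. It maintains a covariance matrix $\Gamma$ that is small along the projections already selected. A parameter $\beta\in\{0,1\}$ decides whether a selected direction is removed ($\beta=0$) or damped ($\beta=1$).

\begin{algorithm}[ht]
\caption{Parallel Gaussian projection method}\label{alg:par}
\begin{algorithmic}[1]
\Require Projection $P_C$; parameters $\kappa$, $M$, and $\beta\in\{0,1\}$; number of rounds $T$
\State \textbf{Initialization.} Move the origin to $P_C(0)$.
\State $\delta\gets(36\sqrt n\,\kappa)^{-1}$, \ $\Gamma\gets\delta^{-2}I$, \ $p\gets0$, \ $u_0\gets0$
\For{$k=1,\ldots,T$}
\State \textbf{Sampling.} Draw $\zeta_1,\ldots,\zeta_M$ independently from $N(0,\Gamma)$.
\State \textbf{Projections.} Compute $y_j=P_C(\zeta_j)$, $j=1,\ldots,M$, in parallel.
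\For{$j=1,\ldots,M$}
\If{$\ip{y_j}{\Gamma y_j}>1$}
\State \textbf{Selection.} $p\gets p+1$, \ $u_p\gets y_j$, \
$\Gamma\gets\Gamma-\dfrac{\Gamma y_jy_j^\top\Gamma}{\beta+\ip{y_j}{\Gamma y_j}}$
\EndIf
\EndFor
\EndFor
\State \Return $c=(u_0+\cdots+u_p)/(p+1)$
\end{algorithmic}
\end{algorithm}

In this section we use the translated coordinates, so that $0\in C\subseteq2B$.

\begin{lemma}[Number of selections]\label{lem:count}
In every run, $p\le\bar p$, where $\bar p=n$ if $\beta=0$ and $\bar p=O(n\log(n\kappa))$ if $\beta=1$.
\end{lemma}

\begin{proof}
If $\beta=0$, then $\delta^2\Gamma$ is the orthogonal projector onto $\{u_1,\ldots,u_p\}^\perp$, and each selection lowers its rank. If $\beta=1$, the Sherman--Morrison formula gives
\begin{equation}\label{eq:Sigma}
\Gamma^{-1}=\Sigma:=\delta^2I+\sum_{j=1}^pu_ju_j^\top.
\end{equation}
Each selection multiplies $\det\Sigma$ by more than $2$. By the arithmetic--geometric mean inequality, $2^{p/n}\le1+4\delta^{-2}p/n$. Hence $p/n=O(\log(1/\delta))$.
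\end{proof}

\subsection{Descent estimate}

Define
\[
H(\zeta):=\max_{y\in C}\Bigl(\ip{\zeta}{y}-\tfrac12\|y\|^2\Bigr),
\qquad W(\Gamma):=\E H(\Gamma^{1/2}\xi),
\]
where $\xi$ is standard Gaussian. The function $H$ is convex and nonnegative, so $W$ is nondecreasing in $\Gamma$. For $y\in C$ we have $H(\zeta)\ge\ip{\zeta}{y}_+-2$, and therefore
\begin{equation}\label{eq:outer}
\max_{y\in C}\ip{y}{\Gamma y}^{1/2}\le\sqrt{2\pi}\,\bigl(W(\Gamma)+2\bigr).
\end{equation}
The left-hand side is a Lipschitz constant for $\xi\mapsto H(\Gamma^{1/2}\xi)$. Poincar\'e's inequality thus yields
\begin{equation}\label{eq:second}
\bigl(\E H(\Gamma^{1/2}\xi)^2\bigr)^{1/2}\le4\bigl(W(\Gamma)+2\bigr).
\end{equation}

The next lemma is the key estimate. It rests on the fact that shrinking $M$ Gaussian coordinates by a fraction of order $1/\sqrt M$ cannot turn a rare event into a likely one.

\begin{lemma}[Descent over one round]\label{lem:descent}
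Let $0\preceq\Gamma'\preceq\Gamma$ with $\rank(\Gamma-\Gamma')\le M$. Suppose that $y=P_C(\Gamma^{1/2}\xi)$ satisfies
\begin{equation}\label{eq:good}
\Pr\bigl(\ip{y}{\Gamma'y}>1\bigr)\le10^{-4}.
\end{equation}
Then, with $W_*:=2\sqrt n+2$,
\[
W(\Gamma')-W_*\le\Bigl(1-\frac1{8\sqrt M}\Bigr)\bigl(W(\Gamma)-W_*\bigr).
\]
\end{lemma}

\begin{proof}
Let $G$ be the pseudoinverse of $\Gamma^{1/2}$, and put $S:=(I-G(\Gamma-\Gamma')G)^{1/2}$. Since $0\preceq\Gamma-\Gamma'\preceq\Gamma$, we have
\[
0\preceq S\preceq I,\qquad\rank(I-S)\le M,\qquad\Gamma'=\Gamma^{1/2}S^2\Gamma^{1/2}.
\]
Set $\theta:=1/(4\sqrt M)$, $S_\theta:=(1-\theta)I+\theta S$, and
\[
\zeta:=\Gamma^{1/2}\xi,\qquad\zeta':=\Gamma^{1/2}S\xi,\qquad
\zeta_\theta:=\Gamma^{1/2}S_\theta\xi,\qquad u:=P_C(\zeta_\theta).
\]
Let $\mathcal B$ be the event $\ip{u}{\Gamma'u}>1$.

We first bound $\Pr(\mathcal B)$. For $0<v\le1$, the density of $N(0,v)$ relative to $N(0,1)$ has second moment $(1-(1-v)^2)^{-1/2}$ under $N(0,1)$. At most $M$ eigenvalues $v$ of $S_\theta^2$ differ from $1$, and they satisfy $1-v\le2\theta$. The density of $S_\theta\xi$ relative to $\xi$ therefore has second moment at most $(1-\frac1{4M})^{-M/2}\le(4/3)^{1/2}$. By \eqref{eq:good} and the Cauchy--Schwarz inequality,
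\[
\Pr(\mathcal B)\le10^{-2}(4/3)^{1/4}\le\tfrac1{64}.
\]

Since $u$ attains the maximum defining $H(\zeta_\theta)$, and $\zeta_\theta=(1-\theta)\zeta+\theta\zeta'$,
\[
H(\zeta_\theta)\le(1-\theta)H(\zeta)+\theta\bigl(\ip{\zeta'}{u}-\tfrac12\|u\|^2\bigr).
\]
The last bracket is always at most $H(\zeta')$. Outside $\mathcal B$, it is also at most $\ip{\xi}{S\Gamma^{1/2}u}\le\|\xi\|$. Taking expectations and applying \eqref{eq:second} to $\Gamma'$, we obtain
\[
\E H(\zeta_\theta)\le(1-\theta)W(\Gamma)+\theta\sqrt n+\frac\theta2\bigl(W(\Gamma')+2\bigr)
\le\Bigl(1-\frac\theta2\Bigr)W(\Gamma)+\frac\theta2W_*.
\]
Finally, $S_\theta^2\succeq S^2$, so $W(\Gamma')\le\E H(\zeta_\theta)$ by Lemma~\ref{lem:gauss}(3).
\end{proof}

\subsection{Convergence}

\begin{theorem}[Convergence of the parallel method]\label{thm:par}
Let $C\in\mathcal C(n,\kappa)$, and run Algorithm~\ref{alg:par} with
\[
T=\bigl\lceil8\sqrt M\log(72n\kappa)\bigr\rceil+\bigl\lceil3\cdot10^4\,\bar p/M\bigr\rceil.
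\]
With probability at least $2/3$, the following holds.
\begin{itemize}
\item[A)] If $\beta=0$, then $c\in\inter C$.
\item[B)] If $\beta=1$, then the ellipsoid $\mathcal E:=(4p^{3/2})^{-1}\Gamma^{-1/2}B$ satisfies
\[
B\Bigl(c,\frac1{\varrho\kappa}\Bigr)\subseteq c+\mathcal E\subseteq C\subseteq c+\varrho\,\mathcal E,
\qquad\varrho:=144\sqrt n\,p^{3/2}=O\bigl(n^2\log^{3/2}(n\kappa)\bigr).
\]
\end{itemize}
In case A), if $\log(n\kappa)\le n$, the width $M=\lceil(n/\log(n\kappa))^{2/3}\rceil$ gives $O((n\log^2(n\kappa))^{1/3})$ rounds. In case B), the width $M=\lceil n^{2/3}\rceil$ gives $O(n^{1/3}\log(n\kappa))$ rounds and $O(n\log(n\kappa))$ projections in total.
\end{theorem}

\begin{proof}
\textbf{Step 1: Few rounds are bad.} Consider a round that starts with covariance $\Gamma$, and let $\Gamma^{(j)}$ be the matrix after $j$ of its projections have been examined. Let $q_j$ be the probability that a fresh sample $y=P_C(\Gamma^{1/2}\xi)$ satisfies $\ip{y}{\Gamma^{(j)}y}>1$. Then $q_0\ge\cdots\ge q_M$. Call the round bad if $q_M>10^{-4}$, and good otherwise.

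Given the preceding samples, $y_j$ is selected with probability $q_{j-1}$. The expected number of selections in the round is therefore at least $M\,\E q_M\ge10^{-4}M\Pr(\text{bad})$. By Lemma~\ref{lem:count}, the expected number of bad rounds is at most $10^4\bar p/M$. By Markov's inequality, with probability at least $2/3$ there are at least $8\sqrt M\log(72n\kappa)$ good rounds. Assume from now on that this occurs.

\medskip
\textbf{Step 2: An outer bound for $C$.} Initially, $W\le2\sqrt n/\delta=72n\kappa$. The potential never increases, and Lemma~\ref{lem:descent} applies in every good round. Hence the final matrix satisfies $W(\Gamma)\le W_*+1$, and \eqref{eq:outer} gives
\begin{equation}\label{eq:final}
\ip{y}{\Gamma y}^{1/2}\le18\sqrt n\qquad\text{for all }y\in C.
\end{equation}
Since $C$ contains a ball of radius $1/\kappa$, every unit vector $e$ satisfies
\begin{equation}\label{eq:wide}
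\max_{y\in C}|\ip{y}{e}|\ge1/\kappa=36\sqrt n\,\delta.
\end{equation}

\medskip
\textbf{Step 3: The case $\beta=0$.} If a unit vector $e$ were orthogonal to $u_1,\ldots,u_p$, we would have $\ip{y}{\Gamma y}^{1/2}\ge|\ip{y}{e}|/\delta$ for all $y$. Then \eqref{eq:wide} would contradict \eqref{eq:final}. Thus $u_0,\ldots,u_p\in C$ affinely span $\R^n$, and their barycenter is interior.

\medskip
\textbf{Step 4: The case $\beta=1$.} Now \eqref{eq:final} reads $C\subseteq18\sqrt n\,\Sigma^{1/2}B$. Since $c\in C$, it follows that $C\subseteq c+\varrho\mathcal E$. By \eqref{eq:wide}, it also follows that $\Sigma\succeq4\delta^2I$, which gives the first inclusion in B). Moreover, \eqref{eq:Sigma} then implies $\sum_j\ip{u_j}{e}^2\ge\frac34\ip{e}{\Sigma e}$ for every unit vector $e$. As $u_0=0$,
\[
\max_j\ip{u_j-c}{e}\ge\frac{\max_j\ip{u_j}{e}-\min_j\ip{u_j}{e}}{p+1}
\ge\frac{\max_j|\ip{u_j}{e}|}{p+1}\ge\frac{\ip{e}{\Sigma e}^{1/2}}{4p^{3/2}}.
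\]
The last expression is the support function of $\mathcal E$. Hence $c+\mathcal E\subseteq C$.
\end{proof}

By B), after $O(n^{1/3}\log(n\kappa))$ rounds on a set, Lemma~\ref{lem:inner} can be used for it with a tolerance that is only polynomially small in $n\kappa$.

\section{Perturbed Relaxed Projections}\label{sec:seq}

We now turn to the first term in \eqref{eq:F}, which can be attained without parallelism. The method projects two opposite random perturbations of the iterate and takes an under-relaxed step toward their midpoint.

\begin{algorithm}[ht]
\caption{Perturbed relaxed projection method}\label{alg:seq}
\begin{algorithmic}[1]
\Require Projection $P_C$; parameter $\kappa$
\State \textbf{Initialization.} $x^0\gets P_C(0)$, \ $\Lambda\gets(10n\kappa)^4$
\For{$k=0,1,2,\ldots$}
\State \textbf{Perturbation.} Draw $\xi_k\sim N(0,I)$ and set $\sigma_k\gets(\kappa\Lambda)^{-1}(3\Lambda^2)^{-k}$.
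\State \textbf{Relaxed update.} $x^{k+1}\gets\frac13\bigl(x^k+P_C(x^k+\sigma_k\xi_k)+P_C(x^k-\sigma_k\xi_k)\bigr)$
\EndFor
\end{algorithmic}
\end{algorithm}

Fix a ball $B(x^\star,1/\kappa)\subseteq C$ and define
\[
K_k:=\sigma_k^{-1}(C-x^k),\qquad J_k:=\Lambda^{-1}K_k,\qquad s_k:=\kappa(x^\star-x^k).
\]
Both sets contain $0$, and $B(s_k,1)\subseteq J_k$. Let $u_k$ be the point of least norm in $s_k+J_k$. Then
\begin{equation}\label{eq:ball}
B(u_k,1)\subseteq2J_k.
\end{equation}
We follow two quantities,
\[
R_k:=\|u_k\|^2,\qquad D_k:=\E_\eta\ip{\eta}{\eta-P_{K_k}(\eta)}\in[0,n],
\]
where $\eta$ is an independent standard Gaussian vector. We have $R_0\le\kappa^2$. By \eqref{eq:ball}, $R_k\le1/4$ implies $B(x^k,\Lambda\sigma_k/4)\subseteq C$. The next lemma shows that slow progress in $D_k$ forces fast progress in $R_k$.

\begin{lemma}[One iteration]\label{lem:step}
The sequence $(R_k)$ is nonincreasing. Condition on $x^k$, assume that $R_k>1/4$, and put $\gamma:=R_k-\E R_{k+1}$. Then $\gamma\ge1/64$, and there is $\Delta\ge0$ such that
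\begin{align}
\E D_{k+1}&\le D_k-\Delta/2+4n^2/\Lambda,\label{eq:D}\\
D_k+R_k+2&\le\Delta+138\,\gamma(\Delta+1).\label{eq:trade}
\end{align}
\end{lemma}

\begin{proof}
Write $K$, $u$, $R$, $D$, $\xi$ for the objects with index $k$. Put $P:=P_K$, $v_\pm:=P(\pm\xi)$, $\bar v:=(v_++v_-)/2$, and $g:=\xi-v_+$. By convexity,
\begin{equation}\label{eq:J}
J_{k+1}=\Lambda K+\Lambda(K-v_+)+\Lambda(K-v_-),
\end{equation}
and each summand contains $0$. Furthermore, $u-s_{k+1}=(u-s_k)+\frac23\kappa\sigma_k\bar v\in\Lambda K$, so
\begin{equation}\label{eq:G}
u+\Lambda(K-v_+)+\Lambda(K-v_-)\subseteq s_{k+1}+J_{k+1}.
\end{equation}
In particular, $R_{k+1}\le R_k$, and thus $\|u\|\le\kappa$.

\medskip
\textbf{Step 1: The linear part of the projection.} Let $A:=\E P'(\xi)=\E[v_+\xi^\top]$ and $\Delta:=\tr(A-A^2)\ge0$. Then $D=n-\tr A$. Since $P(0)=0$, we have $\E\|v_+\|^2\le\tr A$. Hence
\[
0\le\E\|v_+-A\xi\|^2=\E\|v_+\|^2-\tr A^2\le\Delta.
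\]
The vector $\bar v$ is the even part, as a function of $\xi$, of both $v_+-A\xi$ and $-g$. Also, $\E\|g\|^2=n-2\tr A+\E\|v_+\|^2$. Consequently,
\begin{equation}\label{eq:V}
V:=\E\|\bar v\|^2\le\min\{\Delta,\E\|g\|^2\},\qquad\E\|g\|^2\ge D-\Delta.
\end{equation}
For $y\in\R^n$, let $w(y):=\Lambda(P(\xi+y/\Lambda)-v_+)\in\Lambda(K-v_+)$. Then
\begin{equation}\label{eq:w}
\|w(y)\|^2\le\ip{w(y)}{y},\qquad\|\E_\xi w(y)-Ay\|\le\frac{\|y\|^2}{2\Lambda}.
\end{equation}
The first inequality is Lemma~\ref{lem:proj}(1). The second is Taylor's formula for $t\mapsto\E P(\xi+ty)$, whose second derivative $\E[\ip{\xi}{y}P'(\xi+ty)y]$ has norm at most $\|y\|^2$.

\medskip
\textbf{Step 2: Decrease of $D_k$.} By \eqref{eq:J}, the point $z:=(P\eta+w(\eta))/2$ lies in $J_{k+1}$. Using \eqref{eq:w} and $\E\|\eta\|^3\le3n^2$,
\begin{align*}
\E\|\eta-z\|^2&\le n-\tfrac34\E\ip{\eta}{P\eta}-\tfrac34\E\ip{\eta}{w(\eta)}+\tfrac12\E\ip{P\eta}{w(\eta)}\\
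&\le n-\tfrac32\tr A+\tfrac12\tr A^2+3n^2/\Lambda=D-\Delta/2+3n^2/\Lambda.
\end{align*}
Let $v':=P_{K_{k+1}}(\eta)$ and $g':=\eta-v'$. Both $z$ and $\Lambda z$ belong to $K_{k+1}$. Hence $\|g'\|\le\|\eta-z\|$ and $\Lambda\ip{z}{g'}\le\ip{v'}{g'}\le\|\eta\|^2$. It follows that $\ip{\eta}{g'}\le\|\eta-z\|^2+\|\eta\|^2/\Lambda$, which proves \eqref{eq:D}.

\medskip
\textbf{Step 3: Two ways to decrease $R_k$.} Put $\nu:=\ip{u}{Au}$ and $\mu:=(\E\ip{u}{v_+})_+$. By \eqref{eq:G} and \eqref{eq:w},
\[
\E R_{k+1}\le\E\|u+w(-u)\|^2\le R+\E\ip{u}{w(-u)}\le R-\nu+\kappa^3/\Lambda.
\]
Next, $\mu\le\kappa\sqrt V$, so $\alpha:=\mu/(V+1)\le\kappa$. Since $-v_\pm\in K-v_\pm$, inclusion \eqref{eq:G} gives
\[
\E R_{k+1}\le\E\|u-\alpha\bar v\|^2\le R-\frac{\mu^2}{V+1}.
\]
Therefore,
\begin{equation}\label{eq:two}
\sqrt\nu\le\sqrt\gamma+0.01,\qquad\mu^2\le\gamma(V+1).
\end{equation}

\medskip
\textbf{Step 4: One of them is effective.} By \eqref{eq:ball}, $\frac\Lambda2B(u,1)\subseteq K$. Maximizing $\ip{g}{\cdot}$ over this ball gives $\ip{u}{g}+\|g\|\le2\ip{g}{v_+}/\Lambda\le\|\xi\|^2/\Lambda$, that is,
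\begin{equation}\label{eq:cut}
\ip{u}{v_+}\ge\ip{u}{\xi}+\|g\|-\|\xi\|^2/\Lambda.
\end{equation}
Taking expectations yields $\E\|g\|\le\mu+0.01$. As $\|g\|$ is $1$-Lipschitz in $\xi$, Poincar\'e's inequality gives
\begin{equation}\label{eq:g}
\E\|g\|^2\le2+2\mu^2.
\end{equation}
The same inequality gives $\Var\ip{u}{v_+}\le\E\|P'(\xi)u\|^2\le\nu$. Multiplying \eqref{eq:cut} by $1+\operatorname{sign}\ip{u}{\xi}\ge0$ and taking expectations, we find $\mu+\sqrt\nu\ge\sqrt{2R/\pi}-0.01$. By \eqref{eq:two} and $R>1/4$,
\begin{equation}\label{eq:mu}
\mu+\sqrt\gamma\ge\tfrac34\sqrt R\ge\tfrac38.
\end{equation}

If $\mu<1/4$, then \eqref{eq:mu} gives $\gamma\ge1/64$. Otherwise, \eqref{eq:V}, \eqref{eq:two}, and \eqref{eq:g} give $\gamma\ge\mu^2/(3+2\mu^2)\ge1/50$. Finally, $\mu^2\le\gamma(\Delta+1)$. Hence \eqref{eq:mu} implies $R\le8\gamma(\Delta+1)$, and so $1\le32\gamma(\Delta+1)$. Also, \eqref{eq:V} and \eqref{eq:g} imply $D\le\Delta+2+2\gamma(\Delta+1)$. These three bounds give \eqref{eq:trade}.
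\end{proof}

\subsection{Finite convergence}

\begin{theorem}[Finite convergence to the interior]\label{thm:seq}
Let $C\in\mathcal C(n,\kappa)$. There is a random index $k_*$ such that the iterates of Algorithm~\ref{alg:seq} satisfy $B(x^k,\Lambda\sigma_k/4)\subseteq C$ for all $k\ge k_*$, and
\[
\E k_*=O\bigl(\min\{\kappa^2,\kappa\sqrt{\log n}\}\bigr).
\]
If $\log\kappa\le n$, then also $\E k_*=O(\sqrt{n\log\kappa})$.
\end{theorem}

\begin{proof}
Let $k_*$ be the first index with $R_k\le1/4$. Summing the bound $\gamma\ge1/64$ over $k<k_*$ gives $\E k_*\le64\kappa^2$. This proves the first estimate when $\kappa^2\le\log n$.

When $\kappa^2>\log n$, take $\lambda:=\kappa/\sqrt{\log n}$ and
\[
\Phi(D,R):=\log(1+D)+\log(1+R)+\lambda\log(1+D)+R/\lambda.
\]
For the last assertion of the theorem, exchange $D$ and $R$ in this formula and take $\lambda:=\sqrt{n/\log\kappa}\ge1$. In both cases, $\Phi$ is concave, nonnegative, and increasing. With $Z:=D+R+2$, its partial derivatives satisfy
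\[
\Phi_D\ge1/Z,\qquad\Phi_R\ge1/Z,\qquad\Phi_D\Phi_R\ge1/Z,\qquad\Phi_D\le2\kappa.
\]
For $k<k_*$, concavity and \eqref{eq:D} show that the conditional expected decrease of $\Phi(D_k,R_k)$ is at least
\[
\tfrac12\Phi_D\Delta+\Phi_R\gamma-8\kappa n^2/\Lambda.
\]
By \eqref{eq:trade}, at least one of $\Delta\ge Z/3$, $\gamma\ge Z/414$, and $\gamma\Delta\ge Z/414$ holds. In each case the first two terms add up to at least $1/414$; in the third, use the arithmetic--geometric mean inequality. The expected decrease is therefore at least $1/500$. Summing over $k<k_*$ gives $\E k_*\le500\,\Phi(n,\kappa^2)$, which has the stated order in both cases.
\end{proof}

By Markov's inequality, each bound in Theorem~\ref{thm:seq} is also a bound on $T(n,\kappa,1)$.

\section{Lower Bounds for Randomized Methods}\label{sec:low}

We now show that the preceding round counts are nearly optimal. The hard sets are truncated cones generated by a chain of increasingly high-dimensional pieces.

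Fix an integer $N$ with $2\le N\le n$ and a number $\theta\in(0,1/2]$. Write $\R^n=E_1\oplus\cdots\oplus E_N$ as an orthogonal sum, with $d_i:=\dim E_i\ge\lfloor n/N\rfloor$. Let $\Pi_i$ be the projector onto $E_i$, and let $e_i\in E_i$ be a unit vector. Put $\lambda_i:=d_i^{-1/2}$, $w_i:=(1-\theta)^i$, and
\[
b_j:=3w_j\lambda_je_j+6\sum_{i<j}w_i\lambda_ie_i,\qquad
Q_j:=b_j+w_j\operatorname{conv}\bigcup_{i\le j}\lambda_i(B\cap E_i).
\]
The support function of $Q_j$ is
\begin{equation}\label{eq:h}
h_j(g)=\ip{g}{b_j}+w_j\max_{i\le j}\lambda_i\|\Pi_ig\|.
\end{equation}
Let $\mathcal K_k$ be the convex cone generated by $Q_1,\ldots,Q_k$, and let $\mathcal K:=\mathcal K_N$. These cones are closed, because $\ip{e_1}{\cdot}$ is positive on each of the compact sets $Q_j$. By construction,
\begin{equation}\label{eq:face}
\mathcal K_k\subseteq E_1\oplus\cdots\oplus E_k,\qquad
\mathcal K\subseteq\{x:\ip{e_N}{x}\ge0\}.
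\end{equation}

\begin{lemma}[Inscribed ball]\label{lem:inball}
If $\kappa\ge10Ne^{2\theta N}$, then $\mathcal K\cap B\in\mathcal C(n,\kappa)$.
\end{lemma}

\begin{proof}
Since $\|g\|\le\sqrt n\max_i\lambda_i\|\Pi_ig\|$, formula \eqref{eq:h} shows that $Q_N\supseteq B(b_N,r)$ with $r:=w_N/\sqrt n$. As $d_i\ge n/(2N)$, we have $\|b_N\|\le6\sqrt2\,N/\sqrt n$. After rescaling, $\mathcal K\cap B$ contains a ball of radius $r/(\|b_N\|+r)\ge w_N/(10N)$. Finally, $w_N\ge e^{-2\theta N}$.
\end{proof}

\begin{definition}[Balanced point]
Let $\eta:=\theta/20$. A point $y$ is $k$-balanced if there is $t\ge0$ such that
\[
\bigl|\lambda_i\|\Pi_iy\|-t\bigr|\le\eta t
\quad\text{and}\quad
\lambda_i|\ip{y}{e_i}|\le\eta t
\qquad\text{for all }i\ge k.
\]
\end{definition}

The definition restricts neither the size of $y$ nor its components in the first $k-1$ blocks.

\begin{lemma}[Projection of a balanced point]\label{lem:lock}
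If $y$ is $k$-balanced, then $P_{\mathcal K}(y)=P_{\mathcal K_k}(y)$.
\end{lemma}

\begin{proof}
Let $v:=P_{\mathcal K_k}(y)$ and $g:=y-v$. Then $\ip{g}{v}=0$ and $h_j(g)\le0$ for $j\le k$. By Lemma~\ref{lem:proj}(3), it suffices to prove that $h_j(g)\le h_k(g)$ for every $j>k$.

Among $Q_1,\ldots,Q_k$, only $Q_k$ has a component in $E_k$. Thus $\Pi_kv$ is a nonnegative multiple of $3e_k+z$ for some $\|z\|\le1$, and so $\ip{v}{e_k}\ge\frac12\|\Pi_kv\|$. Put
\[
\varphi:=\lambda_k\|\Pi_kv\|,\qquad
a:=\varphi+\max_{i\le k}\lambda_i\|\Pi_ig\|,\qquad
S:=\sum_{i=k}^jw_i.
\]
The triangle inequality gives $a\ge\lambda_k\|\Pi_ky\|\ge(1-\eta)t$. Since $\Pi_ig=\Pi_iy$ for $i>k$, it follows that
\[
\max_{i\le j}\lambda_i\|\Pi_ig\|\le a+2\eta t.
\]
Next, $b_j-b_k=3w_k\lambda_ke_k+6\sum_{k<i<j}w_i\lambda_ie_i+3w_j\lambda_je_j$. Hence
\[
\ip{g}{b_j-b_k}=\ip{y}{b_j-b_k}-3w_k\lambda_k\ip{v}{e_k}\le6\eta tS-w_k\varphi.
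\]
Substituting these estimates into \eqref{eq:h}, we obtain
\[
h_j(g)-h_k(g)\le6\eta tS+w_j(a+2\eta t)-w_ka\le8\eta tS-(w_k-w_j)a.
\]
Finally, $w_k-w_j=\theta\sum_{i=k}^{j-1}w_i\ge\theta S/2$. The right-hand side is therefore at most $tS\bigl(8\eta-\theta(1-\eta)/2\bigr)\le0$.
\end{proof}

\subsection{Round complexity}

\begin{theorem}[Lower bound]\label{thm:low}
Let $2\le N\le n$, $0<\theta\le1/2$, and $M\ge1$ satisfy
\begin{equation}\label{eq:cond}
\kappa\ge10Ne^{2\theta N},\qquad
\lfloor n/N\rfloor\ge3200\,\theta^{-2}\log(12N^2M).
\end{equation}
Consider a randomized method of width $M$ that uses at most $N-2$ rounds.
\begin{itemize}
\item[A)] For some $C\in\mathcal C(n,\kappa)$, its output belongs to $\inter C$ with probability at most $1/3$.
\item[B)] Given $u\ne0$, there is $C\in\mathcal C(n,\kappa)$, with $0\in C$, for which its output belongs to $(C+u)\cap(C-u)$ with probability at most $1/3$.
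\end{itemize}
\end{theorem}

\begin{proof}
Choose a Haar-distributed orthonormal basis and split it into consecutive groups of sizes $d_1,\ldots,d_N$. Let $E_i$ be the span of group $i$ and let $e_i$ be its first vector. By Lemma~\ref{lem:inball}, the resulting random set $C:=\mathcal K\cap B$ belongs to $\mathcal C(n,\kappa)$.

\medskip
\textbf{Step 1: A simulated run.} Run the method, but answer the queries of round $k$ by projecting onto $\mathcal K_k\cap B$. This set is determined by the first $k$ groups. Thus the queries of round $k$ depend only on the seed and the first $k-1$ groups. Let $\hat x$ be the output. We regard $\hat x$ in case A), and the two points $\hat x\pm u$ in case B), as queries of round $N-1$. There are at most $NM$ queries in all.

\medskip
\textbf{Step 2: The queries are balanced.} Let $y$ be a query of round $k$, and condition on the seed and the first $k-1$ groups. Let $\ell$ be the norm of the component of $y$ orthogonal to those groups. The coordinates of $y$ in the remaining groups are distributed as $\ell\xi/\|\xi\|$, where $\xi$ is standard Gaussian. Apply Lemma~\ref{lem:gauss}(4) to each block, and take $t=\ell/\|\xi\|$. This shows that $y$ fails to be $k$-balanced with probability at most
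\[
4N\exp\bigl(-\lfloor n/N\rfloor\,\theta^2/3200\bigr)\le\frac1{3NM}.
\]
Hence, with probability at least $2/3$, every query of every round $k$ is $k$-balanced.

\medskip
\textbf{Step 3: The method fails.} On this event, Lemmas~\ref{lem:lock} and~\ref{lem:proj}(3) show that each simulated answer is the true projection onto $C$. By induction on the rounds, the true and simulated runs coincide.

If an $(N-1)$-balanced point lies in $\mathcal K$, then it is its own projection, so it lies in $\mathcal K_{N-1}\subseteq e_N^\perp$. In case A), \eqref{eq:face} then gives $\hat x\notin\inter C$. In case B), $\hat x\pm u\in C$ would imply $\ip{u}{e_N}=0$, which has probability zero. The success probability averaged over the basis is thus at most $1/3$, and so the same holds for some fixed basis.
\end{proof}

Part B) is a statement about finite termination. If $\|u\|\le1/(2\kappa)$, the two sets have a common ball of radius $1/(2\kappa)$, and the origin is within $\|u\|$ of each. However small this initial violation is, exact feasibility takes at least $N-1$ rounds.

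We can now combine the upper and lower bounds.

\begin{theorem}[Round complexity of a Slater point]\label{thm:main}
Let $n\ge2$, $\kappa\ge2$, $M\ge1$, and $L:=\log(nM)$, and let $F$ be given by \eqref{eq:F}.
\begin{itemize}
\item[A)] $T(n,\kappa,M)=\Omega\bigl(F(n,\kappa)/L\bigr)$.
\item[B)] If $M\ge n^{2/3}$, then $T(n,\kappa,M)=O\bigl(F(n,\kappa)\log n\bigr)$.
\item[C)] If $\kappa\le(n/L)^{1/3}$, then $T(n,\kappa,M)=\Omega(\kappa)$, while $T(n,\kappa,1)=O(\kappa\sqrt{\log n})$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $c>0$ be a sufficiently small absolute constant. We make two choices of $N$ in Theorem~\ref{thm:low}. Whenever the chosen value is less than $2$, we use $T\ge1$ instead. Note that $\log(12N^2M)=O(L)$ for $N\le n$.

First, take $N=\lfloor c\min\{\kappa,(n/L)^{1/3}\}\rfloor$ and $\theta=1/N$. Then \eqref{eq:cond} holds, and
\begin{equation}\label{eq:low1}
T(n,\kappa,M)=\Omega\bigl(\min\{\kappa,(n/L)^{1/3}\}\bigr).
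\end{equation}
Together with Theorem~\ref{thm:seq}, this proves C). It also proves A) when $\kappa\le100n^2$, since then $\log\kappa=O(L)$.

If $\kappa>100n^2$, take
\[
N=\Bigl\lfloor c\min\Bigl\{\Bigl(\frac{n\log^2\kappa}{L}\Bigr)^{1/3},\frac nL\Bigr\}\Bigr\rfloor,
\qquad\theta=\min\Bigl\{\frac12,\frac{\log\kappa}{4N}\Bigr\}.
\]
Both $10N$ and $e^{2\theta N}$ are at most $\sqrt\kappa$, and $N\theta^{-2}L=O(cn)$. Thus \eqref{eq:cond} holds again, and A) follows.

For B), Theorem~\ref{thm:seq} gives $O(\kappa\sqrt{\log n})$ rounds and Lemma~\ref{lem:det} gives $O(n)$ rounds. The bound $O((n\log^2(n\kappa))^{1/3})$ follows from Theorem~\ref{thm:par} if $\log(n\kappa)\le n$, and from Lemma~\ref{lem:det} otherwise. It remains to use $\log(n\kappa)=O(\log n\log\kappa)$.
\end{proof}

Theorems~\ref{thm:par} and~\ref{thm:low} remain valid if projections are replaced by linear maximization over $C$. In Section~\ref{sec:par}, start from any oracle answer and let $H$ be the support function of $C$; every inequality is unchanged. In Section~\ref{sec:low}, a maximizer of $\ip{y}{\cdot}$ over $\mathcal K\cap B$ is $P_{\mathcal K}(y)/\|P_{\mathcal K}(y)\|$, or $0$ if $P_{\mathcal K}(y)=0$.

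\section{Conclusions}\label{sec:concl}

For convex subsets of the unit ball containing a ball of radius $1/\kappa$, we determined up to logarithmic factors the number of rounds needed to find a Slater point, when the width is polynomial in $n$ and at least $n^{2/3}$. This is also the cost of building an inner perturbation from a projection operator. When $\kappa$ is polynomial in $n$ and at least $n^{1/3}$, a bare interior point and an ellipsoidal approximation within a polynomial factor both take $n^{1/3}$ rounds, up to logarithms.

The results are worst-case bounds for exact projections. The constants were not optimized, and no numerical claims are made. Only Theorem~\ref{thm:par}\,B) guarantees an inverse-polynomial distance to the boundary. The other two methods may return points much closer to it.

One case is not settled. For $M=1$ and $\sqrt n\le\kappa\le n^{O(1)}$, estimate \eqref{eq:low1} and Theorem~\ref{thm:seq} place the number of projections between $n^{1/3}$ and $n^{1/2}$, up to logarithms. It would be interesting to close this gap, and to decide whether $o(n)$ sequential projections can guarantee an inverse-polynomial distance to the boundary throughout this range.

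\end{document}
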